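\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mq}{\underline{m}}
\newcommand{\disp}{\le_{\mathrm{disp}}}

\begin{document}

\title{\LARGE\bf Cooperative Agri-Food Export with Random Harvests: Population Monotonicity and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small agri-food firms can meet a minimum quantity commitment (MQC) on exports by forming a consortium. For known capacities and additive fixed costs, Guardiola, Hezarkhani and Meca showed that a proportional rule lies in the core of the resulting game. We prove a stronger conclusion under weaker assumptions. Fixed costs may be submodular, and harvests may be random: each is a non-negative multiple of one common shock plus an individual term, all these components being independent and log-concave. For every MQC and all penalty rates, we construct a population monotonic allocation scheme, which reduces to the proportional rule in the original model. The construction also covers comonotone harvests and exchangeable plots. Two common shocks, exposures of both signs, or a two-valued shock can each empty the core, and stability can then require a subsidy of order $\sqrt n$ times the profit of the $n$ firms. Under the assumptions of our positive result, we determine exactly which minimum payments are compatible with the core. In the original model, this gives the exact range of stable proportional taxes for compensating unprofitable but useful exporters.
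\end{abstract}

\newpage
\section{Introduction}

Access to foreign agri-food markets often depends on a licence. The exporter announces a volume, which cannot be smaller than a minimum quantity commitment (MQC), and is penalized for shipping more or less. A small or medium-sized enterprise (SME) may be unable to reach the MQC alone, and so has a reason to join an export consortium. The consortium must then divide its profit so that no group of members wants to leave.

\citet{GHM}, henceforth GHM, model this problem as a cooperative export game. Every firm has a known capacity and a fixed cost of preparing for export. Their main result (Theorem 2 of their paper) is that the core contains the Non-essential Exporter Altruistic (NEA) allocation, which divides the profit in proportion to the positive parts of the firms' margins. They also give sufficient conditions for taxing this allocation in favour of complementary firms, which have negative margins but help to reach the MQC.

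Three questions remain. First, a consortium grows only if its members agree to admit newcomers, and a core allocation does not ensure this. One needs a population monotonic allocation scheme (PMAS), a topic that GHM leave for future research.\footnote{They use the acronym without a formal definition. We read it in the sense of \citet{Sprumont}.} Second, a commitment made before the harvest is made under uncertainty. With known capacities, an extra exporter can only reduce the penalty. With random harvests it can increase the expected penalty, and proportional sharing can be unstable (Example \ref{ex:random}). Third, the sufficient conditions on taxes do not tell us how much the complementary firms can receive.

We address these questions for submodular fixed costs and a class of harvests that we call regular. It includes known capacities, one-factor log-concave harvests with non-negative exposures, comonotone harvests, and exchangeable plots. Our main result, Theorem \ref{th:main}, gives an explicit PMAS for this class. In the model of GHM it is the NEA rule, so their theorem is a special case. Theorem \ref{th:limits} shows that three natural relaxations of the one-factor model each destroy stability, in the worst case by the largest order of magnitude possible for a superadditive game. For regular harvests, Theorem \ref{th:claims} characterizes the minimum payments that a core allocation can honour. Theorem \ref{th:pmasclaims} gives payments that a PMAS can honour, under a condition that cannot be improved using marginal contributions alone.

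Section 2 discusses related work and Section 3 collects the tools we use. Section 4 sets up the model, and Section 5 analyzes the expected penalties. Section 6 presents the allocation rule and its limits. Section 7 treats compensation, Section 8 gives examples, and Section 9 concludes. All proofs are in the Appendix.

\section{Literature Review}

The closest work is GHM, and we know of no later strengthening of their core theorem. Their game involves a yes-or-no export decision for each firm. Such decisions obstruct the usual duality proofs of stability; see \citet{Lee} for integer programming games with empty cores. We keep these decisions and add harvest risk.

Choosing a commitment before the harvest is a newsvendor problem. Newsvendor games have non-empty cores for every demand distribution \citep{MSS}. \citet{Chen} prove that they are convex for independent, continuous, log-concave demands, and give a sufficient condition for a PMAS under dependence. Their convexity theorem corresponds to the case of Proposition \ref{pr:regular}(A) without a common shock. \citet{BL} construct population monotonic schemes for risk-sharing pools, including comonotone and exchangeable ones. In these models a coalition pools the risks of all its members. Here it selects the members that export, pays their fixed costs, and faces an MQC. Theorem \ref{th:limits} shows that the core can then be empty.

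Our rule builds on an idea of \citet{MasColell} and \citet{Moulin}, who replace a technology with increasing returns by an equivalent one with constant returns. We use a one-parameter family of convex games in place of their linear technologies. To handle this family we use a lattice argument of the kind developed by \citet{Topkis}, and the population monotonicity of marginal vectors in convex games \citep{Sprumont}. For the model of GHM, our theorem amounts to saying that the game is average monotonic in the sense of \citet{IR}. The main new steps are to find a suitable family of convex games for random harvests, and to compare it with the export game (Proposition \ref{pr:regular} and Lemma \ref{le:cross}).

\section{Preliminaries}

Let $N=\{1,\dots,n\}$. We write $x(S)=\sum_{i\in S}x_i$ and $y^+=\max\{y,0\}$, and omit braces around single players. A game is a function $v:2^N\to\R$ with $v(\emptyset)=0$. It is \emph{convex} if $v(S\cup i)-v(S)\le v(T\cup i)-v(T)$ whenever $S\subseteq T\subseteq N\setminus i$, and \emph{submodular} if $-v$ is convex. Its core is
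\[
Core(N,v)=\{x\in\R^N: x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\subseteq N\}.
\]
The marginal contribution $M_j=v(N)-v(N\setminus j)$ is an upper bound on the core payoffs of player $j$. If $P_i$ is the set of predecessors of $i$ in a uniformly random order of $N$, the Shapley value of the subgame on $S$ is
\begin{equation}\label{eq:shapley}
Sh_i(S,v)=\E\big[v((P_i\cap S)\cup i)-v(P_i\cap S)\big],\qquad i\in S.
\end{equation}

A \emph{PMAS} is a family of vectors $x^S\in\R^S$, one for each non-empty $S$, such that $x^S(S)=v(S)$ and $x^S_i\le x^T_i$ whenever $i\in S\subseteq T$. Since $x^T(S)\ge x^S(S)=v(S)$, each $x^T$ lies in the core of the subgame on $T$. A game with a PMAS is therefore totally balanced.

We call a random variable \emph{log-concave} if it is constant or has a log-concave density. We write $U\disp V$ (the dispersive order) if the difference $F_V^{-1}-F_U^{-1}$ of the quantile functions is non-decreasing on $(0,1)$. This relation is transitive. We use two published facts.
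\begin{description}
\item[(F1)] A sum of independent log-concave variables is log-concave \citep[see][]{SW}.
\item[(F2)] If $U\disp V$, and $Z$ is log-concave and independent of $U$ and $V$, then $U+Z\disp V+Z$ (\citealp{LT}; \citealp[Section 3.B]{SS}).
\end{description}

\section{Model}

Firm $i\in N$ has a random harvest $Q_i\ge0$ with finite mean. An exported unit earns $p\ge0$, and domestic sales are normalized to zero. Preparing a set $R$ of firms for export costs $c(R)$. Throughout, $c$ is submodular with $c(\emptyset)=0$. This includes additive costs and allows, for instance, a shared certification fee.

Before the harvest, a coalition either stays in the domestic market or selects its exporters $R$ and a commitment $m\ge\mq$, where $\mq\ge0$ is the MQC. It later pays $r^o\ge0$ per unit shipped above $m$ and $r^u\ge0$ per unit of shortfall. If $r^o>p$, the surplus is sold at home. After replacing $r^o$ by $\min\{r^o,p\}$, we may thus assume that all of $Q(R)$ is shipped. With $\ell(y)=r^oy^++r^u(-y)^+$, the best expected profit of the exporters $R$ is
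\[
\Pi(R)=p\,\E Q(R)-c(R)-\inf_{m\ge\mq}\E\,\ell(Q(R)-m).
\]
The associated cooperative export game (CE-game) is
\[
v(S)=\max\Big\{0,\ \max_{R\subseteq S}\Pi(R)\Big\}.
\]

We call a situation \emph{basic} if the $Q_i$ are constants and $c(R)=\sum_{i\in R}c_i$. With the margins $\Delta_i=pQ_i-c_i$, we then have $\Pi(R)=\Delta(R)-r^u(\mq-Q(R))^+$, and $v$ is the game of GHM. Following them, we call firm $i$ \emph{essential} if $\Delta_i\ge0$, and \emph{complementary} if $-r^uQ_i\le\Delta_i<0$. The NEA rule on a coalition $S$ is
\[
\phi^S_i=\frac{\Delta_i^+}{\sum_{j\in S}\Delta_j^+}\,v(S),\qquad i\in S,
\]
with $\phi^S=0$ when $v(S)=0$.

\section{Cooperative Exporting with Random Harvests}

We separate the cost of uncertainty from the cost of the MQC. For an integrable random variable $Y$, let
\[
L(Y)=\inf_{m\in\R}\E\,\ell(Y-m)
\]
be the expected penalty when the commitment is unrestricted. Part (i) of the next lemma is standard.

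\begin{lemma}\label{le:L}
The following hold for integrable random variables.
\begin{description}
\item[(i)] $L$ is positively homogeneous, subadditive and continuous under convergence in mean. It is additive on non-decreasing functions of a common uniform variable.
\item[(ii)] If $U\disp V$ and $Y$ is independent of $U$ and of $V$, then $L(V+Y)-L(V)\le L(U+Y)-L(U)$.
\item[(iii)] $\Pi(R)=p\,\E Q(R)-c(R)-L(Q(R))-K(R)$, where $K$ is non-negative and non-increasing under inclusion.
\end{description}
\end{lemma}

The term $K$ is the cost of the MQC, and extra exporters never increase it. The term $L(Q(R))$ vanishes in basic situations. In general it can increase with $R$, and it need not be submodular. The following condition gives it enough structure for our purposes.

\begin{definition}\label{de:regular}
The harvests are \emph{regular} (for the given penalty rates) if there are a non-decreasing index $\theta:2^N\to[0,\infty)$ and set functions $H_t$, $t\ge0$, continuous in $t$ and with $H_t(\emptyset)=0$, such that $L(Q(R))=H_{\theta(R)}(R)$ for all $R$, and
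\begin{equation}\label{eq:regular}
H_t(B\cup i)-H_t(B)\le H_s(A\cup i)-H_s(A)
\end{equation}
whenever $0\le s\le t$ and $A\subseteq B\subseteq N\setminus i$.
\end{definition}

In words, the cost of uncertainty becomes submodular once the index is held fixed, and a higher index lowers all marginal costs. Regularity involves neither the fixed costs nor the MQC.

\begin{proposition}\label{pr:regular}
For all penalty rates, harvests of each of the following types are regular.
\begin{description}
\item[(A) One common shock:] $Q_i=a_iW+X_i$, where $a_i\ge0$ and $W,X_1,\dots,X_n$ are independent and log-concave.
\item[(B) Comonotone harvests:] $Q_i=f_i(\xi)$, where $\xi$ is uniform on $(0,1)$ and the $f_i$ are non-decreasing.
\item[(C) Exchangeable plots:] $Q_i$ is the total yield of the $n_i\ge1$ plots of firm $i$, and the yields of all plots are exchangeable.
\end{description}
\end{proposition}

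In (A), one can think of $W$ as the weather, $a_i$ as the exposure of firm $i$ to it, and $X_i$ as local conditions. The components may have different distributions, such as uniform, truncated normal, or gamma with shape at least one. The index is the total exposure $a(R)$. Types (B) and (C) do not require log-concavity. For constant harvests we always take $H_t=0$ and $\theta=0$.

\section{Cooperative Export Games}

\subsection{A population monotonic rule}

Suppose that the harvests are regular, and fix $\theta$ and $(H_t)$. Put
\[
g_t(R)=p\,\E Q(R)-c(R)-H_t(R),
\]
so that $\Pi(R)=g_{\theta(R)}(R)-K(R)$. We define the \emph{reference games}
\[
w_t(S)=\begin{cases}\max_{R\subseteq S}g_t(R)&\text{if }t\ge0,\\ (1+t)\,w_0(S)&\text{if }-1\le t<0.\end{cases}
\]
For $t\ge0$, the game $w_t$ ignores the MQC and gives every set of exporters the same index $t$. Negative values of $t$ scale $w_0$ down to zero.

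\begin{lemma}\label{le:convex}
For regular harvests, $-1\le s\le t$ and $S\subseteq T\subseteq N\setminus i$,
\[
0\le w_s(S\cup i)-w_s(S)\le w_t(T\cup i)-w_t(T).
\]
In particular, $w_t(S)$ is non-decreasing in $t$ and in $S$, and $w_t(S)-w_s(S)$ is non-decreasing in $S$.
\end{lemma}

The reference games are thus convex, although the CE-game need not be. The next lemma connects the two. Once a coalition earns more than in a reference game, adding members cannot reduce its lead.

\begin{lemma}\label{le:cross}
For regular harvests, $t\ge-1$ and $S\subseteq T$, if $v(S)>w_t(S)$, then $v(T)-w_t(T)\ge v(S)-w_t(S)$.
\end{lemma}

Each coalition now selects the first reference game that reproduces its actual profit, and divides the profit by the Shapley value of that game:
\begin{equation}\label{eq:rule}
t(S)=\min\{t\ge-1:w_t(S)\ge v(S)\},\qquad \Phi^S(v)=Sh(S,w_{t(S)}).
\end{equation}

\begin{theorem}\label{th:main}
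Let the fixed costs be submodular and the harvests regular, for instance of type (A), (B) or (C). For every MQC, the rule \eqref{eq:rule} is well defined and is a PMAS of the CE-game. In particular, $\Phi^N(v)\in Core(N,v)$ and the game is totally balanced. In basic situations, $\Phi^S(v)=\phi^S$ for every $S$.
\end{theorem}

For basic situations, this strengthens Theorem 2 of GHM from core membership to population monotonicity. With the functions $H_t$ constructed for (A), (B) and (C), the allocation $\Phi^S(v)$ uses no data about firms outside $S$. A consortium can therefore adopt the rule without knowing who may join later. We make no claim of polynomial-time computability, since selecting the exporters is NP-hard already in basic situations (GHM, Proposition 2).

\subsection{Limits of stability}

One might expect type (A) to extend to several shocks, to firms that react to the weather in opposite ways, or to an arbitrary weather distribution. None of these extensions holds, even approximately.

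\begin{theorem}\label{th:limits}
Modify type (A) in just one of the following ways:
\begin{description}
\item[(a)] allow two independent uniform common shocks, with non-negative exposures;
\item[(b)] allow exposures of both signs to one uniform common shock;
\item[(c)] allow the common shock to take exactly two values.
\end{description}
In each case there is a four-firm CE-game with an empty core. Moreover, in each case and for infinitely many $n$, there is an $n$-firm CE-game with $v(N)>0$ in which
\[
x(S)\ge v(S)\text{ for all }S\subseteq N\quad\Longrightarrow\quad x(N)>\big(\sqrt{n/2}-1\big)\,v(N).
\]
All these games have additive fixed costs and $Q_i<\mq$ for every $i$.
\end{theorem}

The order $\sqrt n$ is the worst possible. With additive fixed costs, CE-games are superadditive by Lemma \ref{le:L}(i) and (iii). In every non-negative superadditive game, some $x$ with $x(N)\le\sqrt n\,v(N)$ satisfies all coalitions \citep{Bachrach}. Those authors use projective planes to show that their bound is tight, and our proof embeds their construction in CE-games. The parameters are chosen for this purpose, so the theorem describes a worst case.

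\section{Compensation Policies}

The NEA rule pays complementary firms nothing. We now ask which minimum payments can be promised to them, or to any other firms.

\subsection{Compensation within the core}

Call a vector of claims $z\in\R^N_+$ \emph{admissible} if no group claims more than it adds:
\begin{equation}\label{eq:adm}
z(D)\le v(N)-v(N\setminus D)\qquad\text{for all }D\subseteq N.
\end{equation}
Let $v^z$ be the CE-game with fixed costs $c(R)+z(R)$. The next result says that admissible claims can be paid first and treated as costs, with the remainder shared by our rule. The game $v^z$ is a maximal excess game, a device used by \citet{Solymosi} to study bargaining sets.

\begin{theorem}\label{th:claims}
Under the assumptions of Theorem \ref{th:main}, let $z\in\R^N_+$. A core allocation $x\ge z$ exists if and only if $z$ is admissible, and $z+\Phi^N(v^z)$ is then such an allocation. The core is exactly the set of componentwise maximal admissible vectors.
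\end{theorem}

Consider a basic situation with $v(N)>0$, in which the set $D^N$ of complementary exporters of the grand coalition is non-empty. Let $\alpha\ge0$ be weights that vanish outside $D^N$ and sum to one. The proportional essential rate rule of GHM is
\[
\varphi^\rho=(1-\rho)\,\phi^N+\rho\,v(N)\,\alpha,\qquad \rho\ge0.
\]

\begin{corollary}\label{co:tax}
In this setting, $\varphi^\rho$ belongs to the core if and only if
\[
\rho\le\rho^*:=\min_{D\subseteq D^N:\ \alpha(D)>0}\ \frac{v(N)-v(N\setminus D)}{\alpha(D)\,v(N)}.
\]
If $\rho>\rho^*$, no core allocation pays every $j\in D^N$ at least $\varphi_j^\rho$.
\end{corollary}

Thus no other way of taxing the essential firms can finance more. The sufficient bound in Theorem 4 of GHM is the least value of $1-v(S)/\phi^N(S)$ over proper coalitions containing an essential firm. It is zero as soon as one non-essential firm does not export. By contrast, $\rho^*>0$ whenever every firm with positive weight has a positive marginal contribution.

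\subsection{Compensation in a growing consortium}

Some admissible claims cannot be honoured by any PMAS (Example \ref{ex:gap}). A stronger condition suffices. It uses the cost function of the airport game \citep{LO}, with marginal contributions in the role of runway costs.

\begin{theorem}\label{th:pmasclaims}
\leavevmode
\begin{description}
\item[(i)] Under the assumptions of Theorem \ref{th:main}, let $z\in\R_+^N$ satisfy $z(D)\le\max_{j\in D}M_j$ for every non-empty $D\subseteq N$. Then there is a PMAS $(y^S)$ with $y^N\ge z$.
\item[(ii)] For any $0\le\mu_1\le\dots\le\mu_k$, there is a basic situation in which firms $1,\dots,k$ are complementary, $M_j=\mu_j$, and every core allocation satisfies $x(D)\le\max_{j\in D}M_j$ for all non-empty $D\subseteq\{1,\dots,k\}$.
\end{description}
\end{theorem}

By (i), any chosen firm can receive its entire marginal contribution under a PMAS. Any $k$ chosen firms can simultaneously receive a fraction $1/k$ of theirs. A particular game may allow more, but (ii) shows that the marginal contributions of the claimants alone guarantee nothing further.

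\section{Numerical Experiments}

We begin with a situation in which harvest risk changes the appropriate rule.

\begin{example}\label{ex:random}
Let $U$ and $W$ be independent and uniform on $[-1,1]$. Take $Q_1=10+6U$, $Q_2=Q_3=10+6W$, $c=(72,136,136)$, $p=20$, $\mq=23$ and $r^o=r^u=16$. The expected margins are $(128,64,64)$. For $t\ge0$, the game $w_t$ is additive with weights $(128-h(t),16,16)$, where $h(t)=L(tW+6U)-8t$ and $h(0)=48$. Table \ref{ta:random} shows the resulting scheme.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
\hline
$S$ & Expected penalty if all export & $v(S)$ & $\Phi^S(v)$\\
\hline
$\{1\},\{2\},\{3\}$ & 208 & 0 & 0\\
$\{1,2\},\{1,3\}$ & 75 & 117 & $(101,16)$\\
$\{2,3\}$ & 102 & 26 & $(13,13)$\\
$\{1,2,3\}$ & 104 & 152 & $(120,16,16)$\\
\hline
\end{tabular}
\caption{Profits and allocations in Example \ref{ex:random}}
\label{ta:random}
\end{table}

The game is not convex, since firm 3 adds $117$ to $\{1\}$ but only $35$ to $\{1,2\}$. Sharing in proportion to expected margins gives $(76,38,38)$, which $\{1,2\}$ blocks. Our rule instead rewards firm 1 for its independent harvest.
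\end{example}

\begin{example}
Example 3 of GHM has $Q=(10,15,15,30)$, $c=(1,25,25,200)$, $p=6$, $\mq=50$ and $r^u=5$. Their two tax rules pay the complementary firm 4 at most $9.35$. Here $v(N)=169$ and $v(N\setminus4)=139$, so $\rho^*=30/169$. The resulting core allocation is approximately $(43.4,47.8,47.8,30)$. By Theorem \ref{th:pmasclaims}, a payment of $30$ to firm 4 is also compatible with a PMAS.
\end{example}

\begin{example}\label{ex:gap}
Let $Q=(1,1,1,1,2)$, $c=(0,6,6,6,13)$, $p=r^u=5$ and $\mq=4$. The profitable sets of exporters are $\{1,2,3,4\}$, with profit $2$, and $\{1,j,5\}$ for $j=2,3,4$, with profit $1$. The core allocation $(\frac12,\frac12,\frac12,\frac12,0)$ pays firms 2, 3 and 4 a total of $3/2$. In the subgame on $\{1,2,3,5\}$, however, firms 2 and 3 have zero marginal contributions. Every PMAS therefore pays firms 1 and 5 a total of $1$ there, and leaves at most $1$ for firms 2, 3 and 4 in the grand coalition.
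\end{example}

\section{Conclusions}

An export consortium with submodular fixed costs and regular harvests can grow without harming any member, whatever the MQC. Within this class, the payments that can be promised without leaving the core are exactly the admissible ones. The structure of the risk matters: one log-concave shock with non-negative exposures and log-concave individual terms always permits a PMAS, whereas two shocks can make stability very expensive.

Two questions remain for future research. Regularity is a sufficient condition, and we have not characterized the harvest distributions that give a non-empty core for all fixed costs. Nor have we described all the core allocations of a given CE-game that extend to a PMAS.

\begin{thebibliography}{99}
\bibitem[Bachrach et~al.(2009)]{Bachrach} Bachrach, Y., Elkind, E., Meir, R., Pasechnik, D., Zuckerman, M., Rothe, J., and Rosenschein, J.~S. (2009). The cost of stability in coalitional games. In \emph{Algorithmic Game Theory (SAGT 2009)}, 122--134. Springer.
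\bibitem[Blier-Wong and Lauzier(2026)]{BL} Blier-Wong, C. and Lauzier, J.-G. (2026). Designing entry-monotone risk-sharing pools. arXiv:2606.00972.
\bibitem[Chen et~al.(2019)]{Chen} Chen, X., Gao, X., Hu, Z., and Wang, Q. (2019). Population monotonicity in newsvendor games. \emph{Management Science}, 65:2142--2160.
\bibitem[Derks(1992)]{Derks} Derks, J. (1992). A short proof of the inclusion of the core in the Weber set. \emph{International Journal of Game Theory}, 21:149--150.
\bibitem[Guardiola et~al.(2024)]{GHM} Guardiola, L., Hezarkhani, B., and Meca, A. (2024). Cooperative agri-food export under minimum quantity commitments. arXiv:2403.11633.
\bibitem[Izquierdo and Rafels(2001)]{IR} Izquierdo, J.~M. and Rafels, C. (2001). Average monotonic cooperative games. \emph{Games and Economic Behavior}, 36:174--192.
\bibitem[Lee et~al.(2026)]{Lee} Lee, H., Hildebrand, R., and B\"uy\"uktahtak{\i}n, \.I.~E. (2026). Cooperative integer programming games: Core stability and optimal coalition structures. arXiv:2609.11116.
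\bibitem[Lewis and Thompson(1981)]{LT} Lewis, T. and Thompson, J.~W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{Journal of Applied Probability}, 18:76--90.
\bibitem[Littlechild and Owen(1973)]{LO} Littlechild, S.~C. and Owen, G. (1973). A simple expression for the Shapley value in a special case. \emph{Management Science}, 20:370--372.
\bibitem[Mas-Colell(1980)]{MasColell} Mas-Colell, A. (1980). Remarks on the game-theoretic analysis of a simple distribution of surplus problem. \emph{International Journal of Game Theory}, 9:125--140.
\bibitem[Moulin(1987)]{Moulin} Moulin, H. (1987). A core selection for regulating a single-output monopoly. \emph{RAND Journal of Economics}, 18:397--407.
\bibitem[M\"uller et~al.(2002)]{MSS} M\"uller, A., Scarsini, M., and Shaked, M. (2002). The newsvendor game has a nonempty core. \emph{Games and Economic Behavior}, 38:118--126.
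\bibitem[Saumard and Wellner(2014)]{SW} Saumard, A. and Wellner, J.~A. (2014). Log-concavity and strong log-concavity: A review. \emph{Statistics Surveys}, 8:45--114.
\bibitem[Shaked and Shanthikumar(2007)]{SS} Shaked, M. and Shanthikumar, J.~G. (2007). \emph{Stochastic Orders}. Springer.
\bibitem[Solymosi(1999)]{Solymosi} Solymosi, T. (1999). On the bargaining set, kernel and core of superadditive games. \emph{International Journal of Game Theory}, 28:229--240.
\bibitem[Sprumont(1990)]{Sprumont} Sprumont, Y. (1990). Population monotonic allocation schemes for cooperative games with transferable utility. \emph{Games and Economic Behavior}, 2:378--394.
\bibitem[Topkis(1978)]{Topkis} Topkis, D.~M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research}, 26:305--321.
\end{thebibliography}

\newpage
\section*{Appendix - Proofs}

\begin{proof}[Proof of Lemma \ref{le:L}]
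(i) The function $\ell$ is positively homogeneous, subadditive and Lipschitz, and these properties pass to $L$. If $r^or^u=0$, letting $m$ tend to $+\infty$ or $-\infty$ shows that $L=0$. Otherwise, put $\pi=r^o/(r^o+r^u)$. The infimum defining $L(Y)$ is attained at any $\pi$-quantile of $Y$. Let $\xi$ be uniform on $(0,1)$ and let $f_1,f_2$ be non-decreasing. Then $f_1(\pi)$, $f_2(\pi)$ and their sum are $\pi$-quantiles of $f_1(\xi)$, $f_2(\xi)$ and their sum. The deviations $f_1(\xi)-f_1(\pi)$ and $f_2(\xi)-f_2(\pi)$ never have opposite signs, so $\ell$ is additive on them. Taking expectations proves the claim.

(ii) Take $\xi$ uniform and independent of $Y$. Put $U'=F_U^{-1}(\xi)$ and $Z=F_V^{-1}(\xi)-U'$. Both are non-decreasing functions of $\xi$, so $L(V)=L(U)+L(Z)$. Since $L$ depends only on distributions and is subadditive,
\[
L(V+Y)=L(U'+Y+Z)\le L(U+Y)+L(Z)=L(U+Y)+L(V)-L(U).
\]

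(iii) The function $f(m)=\E\,\ell(Q(R)-m)$ is convex, with right derivative $f'(m)=(r^o+r^u)\Pr(Q(R)\le m)-r^o$. This is non-positive for $m<0$. Hence
\begin{equation}\label{eq:K}
K(R):=\inf_{m\ge\mq}f(m)-\inf_{m\in\R}f(m)=\int_0^{\mq}\big((r^o+r^u)\Pr(Q(R)\le m)-r^o\big)^+\,dm.
\end{equation}
Indeed, both sides vanish if $f'(\mq)\le0$. Otherwise both equal $f(\mq)-f(m_0)$, where $m_0=\inf\{m:f'(m)>0\}\in[0,\mq]$. Harvests are non-negative, so the integrand cannot increase when $R$ grows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:regular}]
(A) Set $\theta(R)=a(R)$ and
\[
H_t(R)=L\big(tW+X(R)\big)+\big(a(R)-t\big)L(W).
\]
By Lemma \ref{le:L}(i), $H_t$ is continuous in $t$ and $H_t(\emptyset)=0$. Clearly $H_{\theta(R)}(R)=L(Q(R))$. For $0\le s\le t$ and $A\subseteq B\subseteq N\setminus i$, we have
\[
U:=sW+X(A)\ \disp\ tW+X(A)\ \disp\ tW+X(B)=:V.
\]
The first relation follows from $sW\disp tW$ by adding $X(A)$. The second follows from $0\disp X(B\setminus A)$ by adding $tW+X(A)$. Both steps are valid by (F1) and (F2). As $X_i$ is independent of $U$ and $V$, Lemma \ref{le:L}(ii) gives
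\begin{align*}
H_t(B\cup i)-H_t(B)&=a_iL(W)+L(V+X_i)-L(V)\\
&\le a_iL(W)+L(U+X_i)-L(U)=H_s(A\cup i)-H_s(A).
\end{align*}

(B) By Lemma \ref{le:L}(i), we can take $\theta=0$ and $H_t(R)=\sum_{i\in R}L(Q_i)$.

(C) Let $L_k$ be the value of $L$ on the total yield of any $k$ plots. Adding the yields of all $k$-subsets of $k+1$ plots counts each plot $k$ times. So $kL_{k+1}\le(k+1)L_k$ by Lemma \ref{le:L}(i), and $L_k/k$ is non-increasing. Write $n(R)=\sum_{i\in R}n_i$. Take $H_t(R)=(L_1-t)\,n(R)$, $\theta(\emptyset)=0$, and $\theta(R)=L_1-L_{n(R)}/n(R)$ for $R\ne\emptyset$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:convex}]
Let $0\le s\le t$ and $P,R\subseteq N$. Add the members of $P\setminus R$ one at a time to both $P\cap R$ and $R$. By \eqref{eq:regular} and the submodularity of $c$,
\begin{equation}\label{eq:lattice}
g_s(P)-g_s(P\cap R)\le g_t(P\cup R)-g_t(R).
\end{equation}
The case $R=\emptyset$ shows that $g_t(P)$ is non-decreasing in $t$.

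Now choose $P\subseteq S\cup i$ attaining $w_s(S\cup i)$, and $R\subseteq T$ attaining $w_t(T)$. Then $P\cap R\subseteq S$ and $P\cup R\subseteq T\cup i$. Therefore
\begin{align*}
w_s(S\cup i)-w_s(S)&\le g_s(P)-g_s(P\cap R)\\
&\le g_t(P\cup R)-g_t(R)\le w_t(T\cup i)-w_t(T).
\end{align*}
The first expression is non-negative by the definition of $w_s$. The case $s\le t\le0$ follows by scaling the inequalities for $w_0$, and the case $s<0<t$ follows by passing through $w_0$. The remaining statements follow by summing marginal contributions, since $w_t(\emptyset)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cross}]
Since $v(S)>w_t(S)\ge0$, some $R\subseteq S$ has $\Pi(R)=v(S)$. Put $s=t^+$. We claim that $\theta(R)\ge s$. Otherwise $t>\theta(R)\ge0$, and $K\ge0$ gives
\[
v(S)\le g_{\theta(R)}(R)\le g_t(R)\le w_t(S),
\]
a contradiction.

Let $P\subseteq T$ attain $w_s(T)$. The coalition $T$ can select the exporters $P\cup R$, so
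\begin{align*}
v(T)&\ge g_{\theta(P\cup R)}(P\cup R)-K(P\cup R)\\
&\ge g_{\theta(R)}(P\cup R)-K(R)\\
&\ge g_{\theta(R)}(R)-K(R)+g_s(P)-g_s(P\cap R)\\
&\ge v(S)+w_s(T)-w_s(S)\\
&\ge v(S)+w_t(T)-w_t(S).
\end{align*}
The second line uses the monotonicity of $\theta$, of $K$, and of $g_t$ in $t$. The third is \eqref{eq:lattice} with $s\le\theta(R)$. The fourth uses $P\cap R\subseteq S$, and the last is Lemma \ref{le:convex} with $t\le s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The function $t\mapsto w_t(S)$ is continuous and non-decreasing, and $w_{-1}(S)=0\le v(S)\le w_{\theta(S)}(S)$. Hence $t(S)$ exists and
\begin{equation}\label{eq:match}
w_{t(S)}(S)=v(S).
\end{equation}
The Shapley value is efficient, so the entries of $\Phi^S(v)$ sum to $v(S)$.

Next we show that
\begin{equation}\label{eq:mono}
t(S)\le t(T)\qquad\text{whenever }S\subseteq T.
\end{equation}
If $t(T)<t(S)$, then $v(S)>w_{t(T)}(S)$ by the minimality of $t(S)$. Lemma \ref{le:cross} gives $v(T)>w_{t(T)}(T)$, contradicting \eqref{eq:match}.

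Let $i\in S\subseteq T$. For every order of $N$, \eqref{eq:mono} and Lemma \ref{le:convex} give
\[
w_{t(S)}((P_i\cap S)\cup i)-w_{t(S)}(P_i\cap S)\le w_{t(T)}((P_i\cap T)\cup i)-w_{t(T)}(P_i\cap T).
\]
Averaging as in \eqref{eq:shapley} yields $\Phi^S_i(v)\le\Phi_i^T(v)$. Thus $\Phi$ is a PMAS.

In a basic situation, $w_t(S)=\sum_{i\in S}\Delta_i^+$ for all $t\ge0$. Hence $t(S)\le0$ and $\Phi^S_i(v)=(1+t(S))\Delta_i^+$. By \eqref{eq:match}, this equals $\phi_i^S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limits}]
Partition $N$ into $A$ and $B$, and fix positive integers $k_i$, to be chosen below. Let $\kappa=\max_ik_i$. Take $p=r^o=r^u=1$, $\mq=7\kappa$ and $Q_i=5\kappa+k_iZ_i$, where $|Z_i|\le1$ and the vector $Z$ has the same distribution as $-Z$. Then $4\kappa\le Q_i\le6\kappa<\mq$. By \eqref{eq:K}, $K(R)=0$ whenever $|R|\ge2$. By symmetry, $L(Q(R))=\E|\sum_{i\in R}k_iZ_i|$.

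For non-empty $R$, write $\alpha=k(R\cap A)$ and $\beta=k(R\cap B)$, and call $R$ \emph{matched} if $\alpha=\beta$. In each case we find numbers $\lambda_i\in[0,\kappa]$ such that
\[
d(R):=L(Q(R))-\lambda(R)
\]
is zero on matched sets and positive on all other non-empty sets. Below, $U$, $U'$ and the $U_i$ are independent and uniform on $[-1,1]$.

(a) Let $Z_i=U$ on $A$ and $Z_i=U'$ on $B$. For $\alpha>0$ and $|y|\le\alpha$, we have $\E|\alpha U+y|=\alpha/2+y^2/(2\alpha)$. So $L(Q(R))=\alpha/2+\beta^2/(6\alpha)$ if $\alpha\ge\beta$, and symmetrically otherwise. With $\lambda_i=k_i/3$, we get $d(R)=(\alpha-\beta)^2/(6\max\{\alpha,\beta\})$.

(b) Let $Z_i=U$ on $A$ and $Z_i=-U$ on $B$. With $\lambda=0$, we get $d(R)=|\alpha-\beta|/2$.

(c) Let $Z_i=U_i$ on $A$ and $Z_i=W$ on $B$, where $W=\pm1$ with equal probabilities, independently of the $U_i$. Then
\[
L(Q(R))=\E\max\Big\{\beta,\ \Big|\sum_{i\in R\cap A}k_iU_i\Big|\Big\}.
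\]
This equals $\beta$ if $\alpha\le\beta$, and exceeds $\beta$ otherwise. Put $\lambda_i=\gamma k_i$ on $A$ and $\lambda_i=(1-\gamma)k_i$ on $B$. Then $d(R)=L(Q(R))-\beta+\gamma(\beta-\alpha)$. As there are finitely many sets $R$, a small enough $\gamma\in(0,1)$ gives the required property.

In each case, choose $\eta\in(0,1]$ with $n\eta$ below every positive value of $d$. Set $c_i=5\kappa-\lambda_i-\eta$ on $A$ and $c_i=5\kappa-\lambda_i$ on $B$. These costs are positive, and
\[
\Pi(R)=\eta|R\cap A|-d(R)-K(R).
\]
A matched set has at least two members, so its profit is $\eta|R\cap A|$. Every other set has negative profit. Let $x$ satisfy $x(S)\ge v(S)$ for all $S$, and note that $x\ge0$.

For four firms, take $A=\{1,2\}$, $B=\{3,4\}$ and $k=(1,2,1,1)$. The matched sets are $\{1,3\}$, $\{1,4\}$ and $\{2,3,4\}$, so $v(N)=\eta$. Each firm lies in at most two of them. Hence $2x(N)\ge3\eta$, and the core is empty.

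For the second claim, take a projective plane of prime order $q$. It has $\nu=q^2+q+1$ points and $\nu$ lines, each point lies on $q+1$ lines, and any two lines meet. Let $A$ be the lines and $B$ the points, so that $n=2\nu$. Give the $j$th point the weight $(q+2)^j$, and give each line the sum of the weights of its points. No carries occur when weights of distinct lines are added in base $q+2$. Thus $R$ is matched exactly when its lines cover each of its points once and cover no other point. Since any two lines meet, the matched sets consist of one line together with its points. Hence $v(N)=\eta$. Summing over these $\nu$ sets gives $(q+1)x(N)\ge\nu\eta$. Finally, $\nu/(q+1)>q>\sqrt\nu-1=\sqrt{n/2}-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:claims}]
If $x\ge z$ is in the core, then $z(D)\le x(D)=v(N)-x(N\setminus D)\le v(N)-v(N\setminus D)$. So $z$ is admissible.

For the converse, we first check that
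\begin{equation}\label{eq:excess}
v^z(S)=\max_{T\subseteq S}\,[v(T)-z(T)].
\end{equation}
The right side is at least zero and at least $\Pi(R)-z(R)$ for each $R\subseteq S$, so it is at least $v^z(S)$. On the other hand, since $z\ge0$, each term $v(T)-z(T)$ is at most zero or at most $\Pi(R)-z(R)$ for an optimal $R\subseteq T$. This proves \eqref{eq:excess}.

If $z$ is admissible, \eqref{eq:adm} with $D=N\setminus T$ shows that $v^z(N)=v(N)-z(N)$. The cost $c+z$ is submodular and the harvests are unchanged, so Theorem \ref{th:main} applies to $v^z$. Hence $x=z+\Phi^N(v^z)$ satisfies $x\ge z$ and $x(N)=v(N)$. By \eqref{eq:excess}, it also satisfies $x(S)\ge z(S)+v^z(S)\ge v(S)$.

Finally, core allocations are non-negative and admissible. They are maximal because every admissible $z$ has $z(N)\le v(N)$. A maximal admissible vector lies below a core allocation, and therefore equals it.
\end{proof}

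\begin{proof}[Proof of Corollary \ref{co:tax}]
Put $z=\rho\,v(N)\,\alpha$. Since $v$ is monotone and $z$ vanishes outside $D^N$, it suffices to check \eqref{eq:adm} on subsets of $D^N$. Thus $z$ is admissible exactly when $\rho\le\rho^*$.

If $\rho>\rho^*$, Theorem \ref{th:claims} excludes every core allocation $x\ge z$. Core allocations are non-negative and $\varphi^\rho_j=z_j$ on $D^N$, so both negative statements follow. If $\rho\le\rho^*$, note that $(\Delta_i-z_i)^+=\Delta_i^+$ for all $i$, and that $v^z(N)=(1-\rho)v(N)$. Theorem \ref{th:main} then gives $\Phi^N(v^z)=(1-\rho)\phi^N$. So $\varphi^\rho=z+\Phi^N(v^z)$, which is in the core by Theorem \ref{th:claims}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pmasclaims}]
(i) We first construct a PMAS for each order of the firms. Relabel so that the order is $1,\dots,n$. Put $\tau_0=t(N)$ and $\tau_l=\min\{\tau_{l-1},t(N\setminus l)\}$. For $l=0,\dots,n$, define
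\[
S_l=S\setminus\{1,\dots,l\},\qquad s_l(S)=\min\{\tau_l,t(S)\},\qquad F_l(S)=w_{s_l(S)}(S_l).
\]
By \eqref{eq:match} and \eqref{eq:mono}, $F_0=v$. Also $F_n=0$. Let $y^S_l=F_{l-1}(S)-F_l(S)$.

If $l\notin S$, then $t(S)\le t(N\setminus l)$ by \eqref{eq:mono}. In that case $s_l(S)=s_{l-1}(S)$ and $S_l=S_{l-1}$, so $y_l^S=0$. It follows that $\sum_{l\in S}y_l^S=v(S)$.

If $l\in S$, write $s=s_{l-1}(S)$. Since $s_l(S)=\min\{s,\tau_l\}$,
\[
y^S_l=\big[w_s(S_l\cup l)-w_s(S_l)\big]+\big[w_{\max\{s,\tau_l\}}(S_l)-w_{\tau_l}(S_l)\big].
\]
Both $s$ and $S_l$ are non-decreasing in $S$, while $\tau_l$ is fixed. By Lemma \ref{le:convex}, neither bracket can decrease when $S$ grows. Thus $(y^S)$ is a PMAS.

For $j\le l$, we have $F_l(N)=w_{\tau_l}(N_l)\le w_{t(N\setminus j)}(N\setminus j)=v(N\setminus j)$. Therefore
\begin{equation}\label{eq:prefix}
y^N(\{1,\dots,l\})=v(N)-F_l(N)\ge\max_{j\le l}M_j\ge z(\{1,\dots,l\}).
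\end{equation}

We finish with a separation argument like that of \citet{Derks}. Let $Y$ be the convex hull of the vectors $y^N$ over all orders. A convex combination of population monotonic schemes is a PMAS, so it suffices to show that $z\in Y-\R^N_+$. If not, there is $\lambda\ge0$ with $\lambda\cdot z>\lambda\cdot y$ for all $y\in Y$. Order the firms so that $\lambda_1\ge\dots\ge\lambda_n$, and put $\lambda_{n+1}=0$. For the scheme of this order, \eqref{eq:prefix} gives
\[
\lambda\cdot(y^N-z)=\sum_{l=1}^n(\lambda_l-\lambda_{l+1})\,(y^N-z)(\{1,\dots,l\})\ge0,
\]
a contradiction.

(ii) Use the firms $0,1,\dots,k$ and $1',\dots,k'$. Put $\sigma_j=\sum_{i=1}^j4^i$, and for $j=1,\dots,k$ let
\[
Q_j=4^j,\qquad c_j=2\cdot4^j,\qquad Q_{j'}=\sigma_j,\qquad c_{j'}=2\sigma_j+\mu_j.
\]
Let $Q_0=\sigma_k+\mu_k$, $c_0=0$, $p=1$, $\mq=Q_0+\sigma_k$ and $r^u=Q_0$. Firms $1,\dots,k$ are complementary, and only firm $0$ has a positive margin. A profitable set must contain firm $0$. Its other members must supply at least $\sigma_k$, because any shortfall is an integer and so costs at least $\Delta_0=Q_0$. Such a set $R$ earns at most $\mu_k-\sum_{l'\in R}\mu_l$. Hence $v(N)=\mu_k$, attained by $\{0,1,\dots,k\}$.

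Let $D\subseteq\{1,\dots,k\}$ have largest element $j$. Since $\sum_{l<j}\sigma_l<4^j$, a profitable set that avoids $j$ contains some $l'$ with $l\ge j$. It therefore earns at most $\mu_k-\mu_j$. The set $\{0,j',j+1,\dots,k\}$ avoids $D$ and attains this value. Thus $v(N)-v(N\setminus D)=\mu_j$. This gives $M_j=\mu_j$, and $x(D)\le\max_{i\in D}M_i$ for every core allocation $x$.
\end{proof}

\end{document}
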